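# Weisfeiler-Lehman Kernels of Every Dimension in Almost Linear Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kernels and neural networks based on the $k$-dimensional Weisfeiler-Lehman algorithm label $\Theta(n^k)$ sets or tuples, even on trees. We study when this cost is necessary. Fix $k$ and the number of iterations. On every monadically stable graph class, we construct a canonical auxiliary graph of size $\mathcal O(n^{1+\varepsilon})$ on which constantly many iterations of the *one*-dimensional algorithm are at least as expressive. These classes include all nowhere dense classes and many dense ones. The construction takes almost linear time on nowhere dense classes, and linear time on classes of bounded expansion such as planar graphs. We also prove an unconditional converse. If a class is closed under subgraphs, or is hereditary and edge-stable, and it is not monadically stable, then every canonical auxiliary graph of this power has size $n^{\Omega(k)}$. The main new tool is an isomorphism-invariant sparse neighborhood cover.

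## I. INTRODUCTION

The Weisfeiler-Lehman subtree kernel [2] runs a few iterations of color refinement (1-WL) and compares the resulting label histograms. It takes linear time, but it cannot even count triangles. Morris, Kersting, and Mutzel [1] therefore proposed kernels that refine labels of $k$-element node sets, in a global version and in a local version ($k$-LWL). These algorithms became the basis of higher-order graph neural networks [3].

The $k$-LWL sends fewer messages on sparse graphs, but it still labels all $\binom nk$ sets. For this reason [1] turns to sampling, which is guaranteed to be fast for bounded degree. One node of high degree can already put $\Omega(n^{k-1})$ sets within $k$ steps of a sampled set. This leaves a basic question: *on which graphs can one have the expressive power of dimension $k$ without paying $n^{\Omega(k)}$?*

We study this question for *lifts*. A lift builds an auxiliary graph from the input graph, in an isomorphism-invariant way and without reading the node labels. The labels are then attached, and 1-WL is run on the result. Message passing on sets, tuples, or cells can be simulated in this form.

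### A. Contributions

*a) Lifts of Almost Linear Size:* For every monadically stable class and all $k$ and $h$, we give a lift of size $\mathcal O(n^{1+\varepsilon})$ that is at least as expressive as $h$ iterations of the $k$-dimensional algorithm (Theorem 2). This covers the local, the global, and the tuple-based version. The lift needs a constant number of 1-WL iterations. It is computable in polynomial time, with an exponent independent of $k$, $h$, and the class. The input graph itself may have $\Omega(n^2)$ edges.

*b) Linear Time on Sparse Graphs:* On nowhere dense classes, the lift and its feature vector can be computed in time $\mathcal O(n^{1+\varepsilon})$. On classes of bounded expansion, the time is $\mathcal O(n)$ (Theorem 3). The algorithms are deterministic and need no degree bound.

*c) A Dichotomy:* For a class closed under subgraphs, almost linear size suffices if the class is nowhere dense, and size $n^{\Omega(k)}$ is necessary otherwise. For hereditary edge-stable classes, the dividing line is monadic stability (Corollary 1). The lower bound uses no complexity assumption.

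Our kernels distinguish all graphs that the $k$-LWL kernel distinguishes, but they do not reproduce its values. We show that computing those values is W[1]-hard on forests, and that the bound on $h$ cannot be dropped for the tuple-based version (Propositions 2 and 3).

### B. Related Work

The local tuple-based algorithm of [4] keeps $n^k$ tuples. The hierarchies of [5], [6] keep only tuples or sets that induce few connected components, but a star has $\Omega(n^{k-1})$ connected $k$-sets. Other architectures pass messages on cell complexes [7] or recurse into neighborhoods [8]. To our knowledge, no earlier architecture of almost linear size is known to subsume every dimension at bounded depth, even on classes of bounded expansion.

Our recursion follows the first-order model checking algorithms for nowhere dense classes [9] and monadically stable classes [10], [11]. Model checking has since been extended to monadically dependent classes [12]. These results do not yield our kernels. There are only boundedly many first-order types of a given rank, so an algorithm can make arbitrary choices and still output an invariant answer. Weisfeiler-Lehman labels record exact counts and take unboundedly many values. Indeed, model checking with unrestricted comparisons of counts is hard on trees [13].

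We therefore make every step canonical. The neighborhood covers of [9], [11] depend on a chosen node order, and Theorem 1 removes this dependence. The closest earlier work is by Ohlmann, Pilipczuk, Przybyszewski, and Toruńczyk [14], who obtained canonical strategies for the Splitter game [9] and the Flipper game [15]. Our Lemma 3 adapts their Finitary Substitute Lemma to clusters that have no distinguished center. The lower bound uses the support method for symmetric circuits [16] and the graphs of Cai, Fürer, and Immerman [17].

### C. Outline

Section II collects definitions and known results. Section III turns a recursive decomposition of a graph into a lift, and Section IV computes such decompositions canonically. Section V contains the lower bounds.

## II. PRELIMINARIES

Graphs are finite, simple, and non-empty, and $n$ is the number of nodes. A *labeled graph* $(G,l)$ has node labels from an arbitrary alphabet. We write $[m]=\{1,\dots,m\}$ and use $\{\!\{\dots\}\!\}$ for multisets. For a node or tuple $\bar a$, the ball $N_r(\bar a)$ consists of the nodes at distance at most $r$ from some entry of $\bar a$.

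A quantity *determines* another if the second is a function of the first, with the same function for all labeled graphs. A construction is *canonical* if it commutes with isomorphisms. Hidden constants and algorithms may depend on the graph class and on all fixed parameters. *Polynomial time* always means $\mathcal O(n^c)$ for an absolute constant $c$.

### A. Weisfeiler-Lehman Algorithms and Types

In each iteration, 1-WL replaces the label of a node by the pair of its label and the multiset of its neighbors' labels. The $k$-LWL does the same on $k$-sets $S$, which start with the isomorphism type of the labeled induced subgraph. The neighbors of $S$ are the sets $(S\setminus\{a\})\cup\{b\}$, where $a\in S$ and $b\notin S$ is adjacent to some node of $S$. The global version omits the adjacency condition. The *feature vector* for $h$ iterations counts the labels of iterations $0,\dots,h$.

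For a non-empty tuple $\bar a$, let $\mathrm{tp}_0(\bar a)$ record the labels, equalities, and adjacencies of its entries, and put
$$\mathrm{tp}_{j+1}(\bar a)=\bigl(\mathrm{tp}_0(\bar a),\{\!\{\mathrm{tp}_j(\bar ab)\mid b\in V(G)\}\!\}\bigr).$$
The *$q$-type* of $(G,l)$ is $\{\!\{\mathrm{tp}_q(v)\mid v\in V(G)\}\!\}$.

By induction, $\mathrm{tp}_j(\bar a)$ determines $\mathrm{tp}_i$ of every subtuple and reordering of $\bar a$ for $i\le j$. A second induction shows that $\mathrm{tp}_h(a_1,\dots,a_k)$ determines the label of this set or tuple after $h$ iterations, in the local, global, and tuple-based [17] algorithms. Hence the $(k+h)$-type determines all these feature vectors, and it suffices to work with types.

### B. Lifts

**Definition 1.** *A* lift *$\Lambda$ on a class $\mathcal C$ assigns to each $G\in\mathcal C$ a node-colored graph $\Lambda(G)$ with $V(G)\subseteq V(\Lambda(G))$. It also extends each isomorphism $G\to H$ to an isomorphism $\Lambda(G)\to\Lambda(H)$, compatibly with composition. Its* size *is its number of nodes and edges.*

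Let $\Lambda(G,l)$ arise by adding $l(v)$ to the color of each $v\in V(G)$. The lift *subsumes* an invariant of labeled graphs in $T$ iterations if, for $G\in\mathcal C$, the 1-WL feature vector of $\Lambda(G,l)$ for $T$ iterations determines that invariant of $(G,l)$. The *kernel of $\Lambda$* is the inner product of these feature vectors. For fixed $T$, they are computable in time linear in the size of the lift [2].

### C. Graph Classes

A class is *nowhere dense* if there is no $p$ such that the $p$-subdivisions of all cliques occur as subgraphs of its members. Let $\nabla_s(G)$ be the largest ratio of edges to nodes in a minor of $G$ whose branch sets have radius at most $s$. A class has *bounded expansion* if each $\nabla_s$ is bounded on it. On a nowhere dense class, $\nabla_s(G)=\mathcal O(n^\delta)$ for all $s$ and $\delta>0$ [18].

A *ladder* of order $\lambda$ in a relation consists of $a_1,\dots,a_\lambda$ and $b_1,\dots,b_\lambda$ such that $a_i$ is related to $b_j$ exactly if $j\le i$. A class is *edge-stable* if the ladders of its adjacency relations have bounded order. It is *monadically stable* if this holds for every first-order formula $\varphi(x,y)$, even after adding arbitrary unary predicates to its graphs. Nowhere dense classes are monadically stable, and for classes closed under subgraphs the two notions coincide [19]. A class is *hereditary* if it is closed under induced subgraphs.

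For a coloring $\gamma\colon V(G)\to\Sigma$ and a symmetric relation $\rho$ on $\Sigma$, the *flip* $G\oplus(\gamma,\rho)$ inverts the adjacency of all distinct $u,v$ with $(\gamma(u),\gamma(v))\in\rho$. Monadic stability is preserved by taking induced subgraphs, fixed powers, and flips with boundedly many colors.

**Fact 1** ([11, Theorems 1 and 3]). *Let $\mathcal C$ be monadically stable. Every fixed first-order sentence can be evaluated in polynomial time on $\mathcal C$, also in the presence of unary predicates. For $\delta>0$, $G\in\mathcal C$, and non-empty $A\subseteq V(G)$, there are $\mathcal O(|A|^{1+\delta})$ distinct sets $N_1(v)\cap A$.*

Let $B^R_\gamma(v)$ be the set of nodes at distance at most $R$ from $v$ in $G\oplus(\gamma,\rho)$ for *every* $\rho$. Refining $\gamma$ can only shrink this set. For $\bar s\in V(G)^t$, the coloring $\gamma_{\bar s}\colon V(G)\to\{0,1\}^{2t}$ records equality and adjacency to each $s_i$.

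The *Separation game* of radius $R$ starts with $A_0=V(G)$. In round $i$, Connector picks $c\in A_{i-1}$, which gives $A_i=A_{i-1}\cap B^R_\gamma(c)$ for $\gamma=\gamma_{(s_1,\dots,s_{i-1})}$. Then Separator picks $s_i\in V(G)$.

**Fact 2** ([15, Theorem 1.4]). *For every monadically stable $\mathcal C$ and every $R$ there is an $\ell$ such that Separator can force $|A_\ell|=1$ on all $G\in\mathcal C$.*

A *$p$-web* is a $p$-subdivided clique in which the neighborhood of each original node has been made a clique.

**Fact 3** ([11, Theorem 4]). *Let $\mathcal C$ be hereditary and edge-stable, but not monadically stable. Then for some $p\ge2$, it contains a flip of every $p$-subdivided clique or a flip of every $p$-web, using a bounded number of colors.*

## III. A KERNEL BASED ON RECURSIVE DECOMPOSITIONS

We first show that types can be assembled from local information. We then let 1-WL carry out this assembly along a decomposition of the graph.

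### A. Local Types

Put $\mathrm{ltp}_0=\mathrm{tp}_0$ and
$$\mathrm{ltp}_{j+1}(\bar a)=\bigl(\mathrm{tp}_0(\bar a),\{\!\{\mathrm{ltp}_j(\bar ab)\mid b\in N_{2^j}(\bar a)\}\!\}\bigr).$$
This is the counting version of the local types used in [10].

**Lemma 1.**

1. *If $N_{2^j-1}(\bar a)\subseteq X$, then $\mathrm{ltp}_j(\bar a)$ is the same in $G$ and in $G[X]$.*
2. *The type $\mathrm{tp}_j(\bar a)$ determines $\mathrm{ltp}_j(\bar a)$.*
3. *For $j\le q$, the pair of $\mathrm{ltp}_j(\bar a)$ and $M=\{\!\{\mathrm{ltp}_q(v)\mid v\in V(G)\}\!\}$ determines $\mathrm{tp}_j(\bar a)$.*

*Proof.* All arguments are inductions on $j$.

For 1, suppose $N_{2^{j+1}-1}(\bar a)\subseteq X$. Then $N_{2^j}(\bar a)$ is the same in both graphs, and each $b$ in it satisfies $N_{2^j-1}(\bar ab)\subseteq X$.

Both $\mathrm{tp}_j(\bar a)$ and $\mathrm{ltp}_j(\bar a)$ determine which pairs of entries have distance at most $2^j$. Indeed, two entries have distance at most $2^{j+1}$ exactly if some $b$ is within distance $2^j$ of both. So we can select from the defining multisets the members for which $b$ is within distance $2^j$ of given entries. This proves 2. It also shows that $\mathrm{ltp}_j(\bar a)$ determines $\mathrm{ltp}_j$ of every subtuple and reordering of $\bar a$. Consequently $\mathrm{ltp}_{j+1}(\bar a)$ determines $\mathrm{ltp}_j(\bar a)$.

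Next, if $\bar a$ and $\bar b$ have distance greater than $2^j$, then $\mathrm{ltp}_j(\bar a)$ and $\mathrm{ltp}_j(\bar b)$ determine $\mathrm{ltp}_j(\bar a\bar b)$. For $j=0$, there are no equalities or edges between the tuples. If the distance exceeds $2^{j+1}$, then $N_{2^j}(\bar a\bar b)$ is the disjoint union of $N_{2^j}(\bar a)$ and $N_{2^j}(\bar b)$. For $c$ in the first set, $\bar ac$ and $\bar b$ have distance greater than $2^j$, so the induction hypothesis applies. The second set is symmetric.

For 3, let $\mathrm{ltp}_{j+1}(\bar a)$ and $M$ be given. We know the multiset of $\mathrm{ltp}_j(\bar ab)$ over $b\in N_{2^j}(\bar a)$, and thus that of $\mathrm{ltp}_j(b)$. Subtracting the latter from the multiset given by $M$ yields the types $\mathrm{ltp}_j(b)$ of the remaining nodes. The previous paragraph turns these into $\mathrm{ltp}_j(\bar ab)$. The induction hypothesis then turns every $\mathrm{ltp}_j(\bar ab)$ into $\mathrm{tp}_j(\bar ab)$. $\square$

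### B. The Lift of a Decomposition

**Definition 2.** *An* $r$-decomposition *of $G$ is a non-empty rooted forest. Each of its nodes $x$ carries a non-empty bag $U_x\subseteq V(G)$ and a flip $G_x=G[U_x]\oplus(\gamma_x,\rho_x)$, such that:*

1. *Roots have bag $V(G)$, and every other bag is contained in the bag of its parent.*
2. *If $x$ is not a leaf, every ball of radius $r$ in $G_x$ is contained in the bag of a child of $x$.*
3. *If $x$ is a leaf, then $G_x$ has no edges.*

*Its* weight *is $\sum_x|U_x|$.*

The associated auxiliary graph has three kinds of nodes: the nodes $v$ of $G$, the nodes $x$ of the forest, and the pairs $(x,v)$ with $v\in U_x$. We join $(x,v)$ to $v$ and to $x$. We also join it to $(y,v)$ for every child $y$ of $x$ whose bag contains the $r$-ball of $v$ in $G_x$.

Every node is colored by its kind. The color of $(x,v)$ also lists the pairs $(\gamma_y(v),\rho_y)$ for the nodes $y$ on the path from the root to $x$. The size of this graph is linear in the weight. If the decomposition is canonical, we obtain a lift.

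**Proposition 1.** *Let $r=2^q$. The lift of a canonical $r$-decomposition of depth at most $D$ subsumes the $q$-type in $3D+4$ iterations. Moreover, the final label of each $v\in V(G)$ determines $\mathrm{tp}_q(v)$.*

*Proof.* For $u\in U_x$, let $l_x(u)$ consist of $l(u)$ and the colors $\gamma_y(u)$ along the path from the root to $x$. Let $x$ have depth $d$. We show by downward induction that after $3(D-d+1)$ iterations, the label of $(x,v)$ determines $\mathrm{tp}_q(v)$ in $(G_x,l_x)$. The initial colors reveal kinds and depths, so 1-WL can tell the different sorts of neighbors apart.

We first claim that after $3(D-d)+1$ iterations, the label of $(x,v)$ determines $\mathrm{ltp}_q(v)$ in $(G_x,l_x)$. If $(x,v)$ has no neighboring pair of depth $d+1$, then $x$ is a leaf and $G_x$ has no edges. The local type then depends only on $l_x(v)$, which is known after one iteration.

Otherwise, let $(y,v)$ be such a neighbor. By induction, its label determines $\mathrm{tp}_q(v)$ in $(G_y,l_y)$. The labels $l_y$ contain $\gamma_x$ and $\gamma_y$, and the relations $\rho_x$ and $\rho_y$ are known. So we can undo one flip and apply the other in every occurrence of $\mathrm{tp}_0$ inside this type. This gives $\mathrm{tp}_q(v)$ in $(G_x[U_y],l_x)$. Parts 2 and 1 of Lemma 1 prove the claim.

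In the next iteration, $x$ collects the multiset of these local types. One iteration later, $(x,v)$ receives this multiset, and part 3 of Lemma 1 completes the induction. Finally, $v$ reads the label of $(x,v)$ for a root $x$. Undoing the flip at $x$ gives $\mathrm{tp}_q(v)$ in $(G,l)$. $\square$

## IV. ALGORITHMS FOR CANONICAL DECOMPOSITIONS

We need canonical decompositions of bounded depth and small weight. Covers will control the weight, and colorings will control the depth.

### A. Canonical Neighborhood Covers

We group nodes whose balls are nearly equal by taking connected components at every scale. This involves no choices. The danger is that a long chain of small changes could join very different balls. Gajarský and McCarty [20] showed that this cannot happen without long ladders. We include a proof because we need the bound to be linear in $\theta$.

**Lemma 2.** *For every $\lambda$ there is a $C\geq 1$ with the following property. Let $S_0,\dots,S_m$ be sets whose membership relation has no ladder of order $\lambda$. If $|S_i\triangle S_{i+1}|\le\theta$ for all $i$, where $\theta\ge1$, then $|S_0\triangle S_m|\le C\theta$.*

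*Proof.* Let $z_1=\theta$ and $z_{j+1}=j(z_j+\theta)$. The ratio $z_\lambda/\theta$ depends only on $\lambda$. By symmetry, it suffices to show $|S_m\setminus S_0|<z_\lambda$.

Suppose otherwise, and put $i_\lambda=m$ and $Z_\lambda=S_m\setminus S_0$. For $j=\lambda-1,\dots,1$, let $i_j$ be the least index with $|S_{i_j}\cap Z_{j+1}|\ge z_j$, and let $Z_j=S_{i_j}\cap Z_{j+1}$. Then $0<i_j\le i_{j+1}$, and $|S_i\cap Z_{j+1}|<z_j+\theta$ for all $i\le i_j$.

Hence $S_{i_1},\dots,S_{i_j}$ cover fewer than $z_{j+1}$ elements of $Z_{j+1}$. Pick an uncovered $b_{j+1}\in Z_{j+1}$, and pick any $b_1\in Z_1$. The sets $Z_j$ increase with $j$, so $b_j\in S_{i_e}$ exactly if $j\le e$. This is a ladder of order $\lambda$, a contradiction. $\square$

An *$r$-cover* is a family of non-empty node sets, called *clusters*, such that every ball $N_r(v)$ is contained in a cluster.

**Theorem 1.** *Let $\mathcal C$ be monadically stable and let $r\ge1$. Every $G\in\mathcal C$ has a canonical $r$-cover, computable in polynomial time, in which any two nodes of a cluster have distance at most $6r$ in $G$. The total size of the clusters is $\mathcal O(n^{1+\varepsilon})$ for every $\varepsilon>0$.*

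*Proof.* Assume $n\ge2$, and let $L=\lceil\log_2n\rceil$. Let $\mathcal P_0$ be the partition of $V(G)$ into singletons. For $1\le j\le L$, join $u$ and $v$ if $|N_r(u)\triangle N_r(v)|\le2^j$, and let $\mathcal P_j$ consist of the connected components. These partitions are nested, and $\mathcal P_L=\{V(G)\}$. We regard their parts as the nodes of a tree with $L+1$ levels.

For a part $P$, define its *majority set*
$$M_P=\{b\mid b\in N_r(v)\text{ for more than half of all }v\in P\}.$$
Thus $M_{\{v\}}=N_r(v)$. Let $P(v)$ be the highest part containing $v$ whose majority set meets $N_r(v)$. The clusters are the non-empty sets
$$X_P=\bigcup_{v\colon P(v)=P}N_r(v).$$
They form a canonical $r$-cover that is computable in polynomial time.

*Distances.* Every node of $X_P$ lies in a common $r$-ball with a node of $M_P$. Any two nodes of $M_P$ also lie in a common $r$-ball, since two strict majorities intersect. This gives the bound $6r$.

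*Number of parts.* Fix $\delta>0$ and $j\ge1$, and take one node from each part of $\mathcal P_j$. Their balls differ pairwise in more than $2^j$ elements. Sample $a=\lceil2n\ln n/2^j\rceil$ nodes independently and uniformly. The sample misses a given symmetric difference with probability at most $n^{-2}$, so some sample meets all of them. Fact 1, applied to the $r$-th powers of the graphs in $\mathcal C$, gives $|\mathcal P_j|=\mathcal O(a^{1+\delta})$. Therefore
$$2^j|\mathcal P_j|=\mathcal O(n^{1+2\delta}),\tag{1}$$
and this also holds for $j=0$.

*Total size.* By monadic stability, the relation $b\in N_r(v)$ has ladders of bounded order. By Lemma 2, two balls centered in the same $P\in\mathcal P_j$ differ in at most $C2^j$ elements. Let $v\in P$. Each element of $M_P\triangle N_r(v)$ belongs to $N_r(u)\triangle N_r(v)$ for at least half of all $u\in P$. Averaging over $u$ gives
$$|M_P\triangle N_r(v)|\le2C2^j.\tag{2}$$

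Let $E_P=M_P\setminus M_{P'}$ if $P$ has a parent $P'$, and let $E_P=M_P$ for the root. Then $|E_P|\le6C2^j$ for $P\in\mathcal P_j$. For the root this follows from $n\le2^L$, and otherwise from (2) for $P$ and $P'$. By (1),
$$\sum_P|E_P|=\mathcal O(n^{1+2\delta}\log n).$$

Now let $b\in N_r(v)$, and let $Q$ be the highest part containing $v$ with $b\in M_Q$. Then $b\in E_Q$, and $Q$ is at or below $P(v)$. So $X_P$ is contained in the union of the sets $E_Q$ with $Q$ at or below $P$. Each $Q$ is at or below at most $L+1$ parts. Hence $\sum_P|X_P|=\mathcal O(n^{1+2\delta}\log^2n)$, and we take $\delta=\varepsilon/3$. $\square$

Stability matters here. Consider the $\lfloor\sqrt n\rfloor$-th power of a cycle of large prime length $n$. Cutting the cycle into arcs gives a 1-cover of bounded diameter and linear size. But every cluster of bounded diameter has $n$ distinct rotations, so a canonical such cover has size $\Omega(n^{3/2})$.

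### B. Canonical Colorings

Fix a monadically stable class $\mathcal C$ and a radius $R$, and write $B_\gamma$ for $B_\gamma^R$. For $G\in\mathcal C$, we measure progress by families $\mathcal U_j(t)$ of node sets. The family $\mathcal U_0(t)$ consists of the sets of size at most $t$. A set $U$ is in $\mathcal U_{j+1}(t)$ if there is a *witness* $\bar s\in V(G)^t$ with
$$U\cap B_{\gamma_{\bar s}}(v)\in\mathcal U_j(t)\quad\text{for all }v\in V(G).$$

These families are closed under subsets and grow with $t$. Concatenating witnesses shows, by induction on $j$, that
$$U_1,\dots,U_m\in\mathcal U_j(t)\ \Longrightarrow\ U_1\cup\dots\cup U_m\in\mathcal U_j(mt).\tag{3}$$

Let $\ell$ be given by Fact 2 for radius $2R$. If $c\in A_i\cap B_\gamma(v)$, then $B_\gamma(v)\subseteq B^{2R}_\gamma(c)$. Downward induction therefore shows $A_i\in\mathcal U_{\ell-i}(\ell)$ in every play that follows Separator's strategy. In particular,
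$$V(G)\in\mathcal U_\ell(\ell).\tag{4}$$

A set may have up to $n^t$ witnesses. Choosing one is not canonical, and branching over all of them is too expensive. The next lemma replaces them by a bounded list. Its proof combines irreducible Littlestone classes [21] with the minimax argument of [22].

**Lemma 3.** *For all $j$ and $t$ there is a $t'$ with the following property. Given $G\in\mathcal C$ and $U\in\mathcal U_{j+1}(t)$, one can compute in polynomial time a canonical non-empty set $\Gamma(U)$ of boundedly many colorings $\gamma\colon V(G)\to\{0,1\}^{2t}$ such that*
$$U\cap B_\gamma(v)\in\mathcal U_j(t')\quad\text{for all }\gamma\in\Gamma(U)\text{ and }v\in V(G).$$

*Proof.* View colorings as Boolean functions on $\Omega=V(G)\times[2t]$. Let $\mathcal H$ be the family of all $\gamma_{\bar s}$ for witnesses $\bar s$ of $U$.

A point $\omega\in\Omega$ divides a family $\mathcal K$ into two *sides* according to the value at $\omega$. The *Littlestone dimension* is $-1$ for the empty family and non-negative otherwise. For $e\ge0$, it is at least $e+1$ exactly if some point has two sides of dimension at least $e$. It is monotone under inclusion, and it bounds the VC dimension. For non-empty $\mathcal K$, every point has a side of dimension smaller than $\dim\mathcal K$.

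A long ladder in $\mathcal H$ has many points with the same second coordinate, and thus gives a long ladder for adjacency or equality in $G$. So the ladders of $\mathcal H$ have bounded order. By [23, Lemma 6.7.9], this bounds $\dim\mathcal H$ by a constant $d$.

Let $F$ be the number of symmetric relations on $\{0,1\}^{2t}$. Put $z=2tF(R+1)$ and $\eta=1/(3z)$. We use two standard results on set systems of bounded VC dimension [24, Chapter 5]. For every probability distribution, some set of bounded size, an *$\eta$-net*, meets all members of measure greater than $\eta$. Also, some sample of bounded size, an *$\eta$-approximation*, estimates the measures of all members within $\eta$. Let $p\ge1$ bound the size of $\eta$-nets in VC dimension $d$.

*Definition of the list.* A decision tree that queries points of $\Omega$ partitions $\mathcal H$ among its leaves. Let $e(w)$ be the minimum, over trees of depth at most $w$, of the largest dimension of a leaf. This function is non-increasing and has values in $\{0,\dots,d\}$. Put $w_0=0$ and $w_{i+1}=2w_i+p$. There is a least $i\le d$ with $e(w_i)=e(w_{i+1})$. Write $w=w_i$ and $e=e(w_i)$.

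Let $\mathcal K[\gamma,Z]$ denote the members of $\mathcal K$ that agree with $\gamma$ on $Z$. Define
$$\Gamma(U)=\{\gamma\colon\Omega\to\{0,1\}\mid\dim\mathcal H[\gamma,Z]\ge e\text{ whenever }|Z|\le w+p\}.$$
This definition is canonical. For the analysis, fix a tree of depth at most $w$ whose leaves have dimension at most $e$.

*The list is bounded.* Suppose two members of $\Gamma(U)$ reach the same leaf and differ at $\omega$. Then both sides of this leaf at $\omega$ have dimension at least $e$, which is impossible. Hence $|\Gamma(U)|\le2^w$.

*The list is non-empty.* Since $e(2w+p)=e$, some leaf $\mathcal K$ cannot be divided into parts of dimension less than $e$ by a tree of depth at most $w+p$. Thus $\dim\mathcal K=e$, and each $\omega$ has exactly one side of $\mathcal K$ of dimension $e$. Let $\gamma(\omega)$ be the value on that side.

Given $Z$ with $|Z|\le w+p$, query all points of $Z$. Every resulting part other than $\mathcal K[\gamma,Z]$ lies in a side of dimension less than $e$. So $\dim\mathcal K[\gamma,Z]=e$, and $\gamma\in\Gamma(U)$.

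*Every member makes progress.* Fix $\gamma\in\Gamma(U)$. For $g\in\mathcal H$, let $D_g=\{\omega\mid g(\omega)\ne\gamma(\omega)\}$. These sets form a system of VC dimension at most $d$. Given a distribution $\nu$ on $\Omega$, take an $\eta$-net $Z$ of size at most $p$. As $e\ge0$, some $g\in\mathcal H$ agrees with $\gamma$ on $Z$, and so $\nu(D_g)\le\eta$.

By the minimax theorem, there is a distribution on $\mathcal H$ with $\mathbb P[\omega\in D_g]\le\eta$ for every $\omega$. The dual set system has VC dimension less than $2^{d+1}$. An $\eta$-approximation therefore gives $g_1,\dots,g_m\in\mathcal H$, with $m$ at most a constant $m_0$, such that each $\omega$ lies in at most $2\eta m$ of the sets $D_{g_i}$.

Let $u\in B_\gamma(v)$. This is certified by $F$ paths of length at most $R$, one in each flip. Their nodes account for at most $z$ points of $\Omega$. Since $2\eta z<1$, some $g_i$ agrees with $\gamma$ on all these points. The same paths then show $u\in B_{g_i}(v)$. Hence
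$$U\cap B_\gamma(v)\subseteq\bigcup_{i=1}^m\bigl(U\cap B_{g_i}(v)\bigr),$$
and (3) gives the assertion with $t'=m_0t$.

*Running time.* Being a witness is a first-order property of $\bar s$ in $(G,U)$. The same holds for dimension bounds on subfamilies given by boundedly many points and values, and for the existence of decision trees of bounded depth. So Fact 1 lets us compute $w$ and $e$.

Each $\gamma\in\Gamma(U)$ is first-order definable from its path in the fixed tree: $\gamma(\omega)$ is the value on the unique side of its leaf that has dimension $e$. Given the members found so far as unary predicates, it is a first-order property of such a path that it defines a new member. We find a path one entry at a time and then evaluate the function it defines. In total this uses $\mathcal O(n)$ calls to Fact 1. $\square$

### C. An Algorithm for Monadically Stable Classes

Let $r=2^q$ and $R=6r$. Put $t_\ell=\ell$, and obtain $t_{j-1}$ from $t_j$ by Lemma 3. For each coloring in the list, Algorithm 1 applies all its flips in turn and passes to the clusters of a cover after each one.

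**Algorithm 1** Canonical Decomposition $\mathrm{Build}(U,j)$

**Require:** A non-empty set $U\in\mathcal U_j(t_j)$.
**Ensure:** A forest whose roots have bag $U$.

1. If $j=0$, return one leaf $(U,\gamma,\rho)$ for each injection $\gamma\colon U\to[t_0]$, where $\rho$ is the image of the edge relation of $G[U]$.
2. Let $\rho_1,\dots,\rho_F$ be the symmetric relations on $\{0,1\}^{2t_j}$ in a fixed order.
3. Create a root $(U,\gamma,\rho_1)$ for each $\gamma\in\Gamma(U)$.
4. For each node $(W,\gamma,\rho_i)$ of this call, and each cluster $X$ in the canonical $r$-cover of $G[W]\oplus(\gamma,\rho_i)$:
   - if $i<F$, create the child $(X,\gamma,\rho_{i+1})$;
   - if $i=F$, attach the roots of $\mathrm{Build}(X,j-1)$ as children.

**Theorem 2.** *For every monadically stable class and every $q$, there is a lift that subsumes the $q$-type in a constant number of iterations. It is computable in polynomial time and has size $\mathcal O(n^{1+\varepsilon})$ for every $\varepsilon>0$. For $q=k+h$, it subsumes $h$ iterations of the local, global, and tuple-based $k$-dimensional algorithms.*

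*Proof.* By (4), we may call $\mathrm{Build}(V(G),\ell)$. Consider a recursive call on $X$. For every $i$, the set $X$ lies in a cluster of an induced subgraph of $G\oplus(\gamma,\rho_i)$. Its nodes therefore have pairwise distance at most $R$ in each of these flips of $G$. So $X\subseteq U\cap B_\gamma(v)$ for any $v\in X$, and Lemma 3 gives $X\in\mathcal U_{j-1}(t_{j-1})$. Thus all calls are legal.

The output is an $r$-decomposition, since the flips in step 1 remove all edges and step 4 covers all $r$-balls. Its depth is at most a constant $D$ that depends only on the class and $q$. Name each forest node by the sequence of colorings and clusters leading to it. Isomorphisms act on these names, so the decomposition is canonical.

All graphs $G_x$ belong to one monadically stable class. By Theorem 1, the bags of the children of $x$ have total size $\mathcal O(|U_x|^{1+\delta})=\mathcal O(n^\delta|U_x|)$ for any $\delta>0$. The weight is therefore $\mathcal O(n^{1+D\delta})$, and we take $\delta=\varepsilon/D$. There are $\mathcal O(n^2)$ forest nodes, each processed in polynomial time. Proposition 1 completes the proof. $\square$

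### D. A Faster Algorithm for Sparse Graphs

For sparse graphs we use the Splitter game [9]. In each round, Connector restricts the graph to a ball of radius $2r$, and Splitter deletes a node. The *splitter number* is the number of rounds Splitter needs to empty the graph. It is monotone under subgraphs and bounded on nowhere dense classes.

In a graph of radius at most $2r$, call a node *progressing* if deleting it lowers the splitter number. Such a node exists, because Connector may keep the whole graph. On a nowhere dense class, the progressing nodes are first-order definable and their number is bounded [14, Theorem 6]. They can therefore be listed in time $\mathcal O(n^{1+\delta})$ [25], and in linear time on classes of bounded expansion [26].

**Theorem 3.** *On a nowhere dense class, a lift as in Theorem 2 and its feature vector can be computed in time $\mathcal O(n^{1+\varepsilon})$. On a class of bounded expansion, size and time are $\mathcal O(n)$.*

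*Proof.* We may assume that the class is closed under subgraphs. We first construct covers of its graphs $H$, using a canonical form of transitive fraternal augmentations [18].

*Orientations.* To *orient* a graph, repeatedly remove all nodes whose degree is at most twice the current average. Each removed node receives arcs to all its current neighbors, so an edge may receive both directions. Each round removes at least half of the nodes. The result is canonical and has out-degree at most $4\nabla_0$.

Let $D_0$ be the orientation of $H$. To obtain $D_{i+1}$ from $D_i$, add an arc $v\to w$ for every directed path $v\to u\to w$. Also add the orientation of the graph that joins two nodes if they have a common in-neighbor in $D_i$.

Let $H_i$ be the underlying graph of $D_i$, and let $d_i$ be its maximum out-degree. Replace every node $v$ of $H_i$ by a clique $\{v\}\times\{0,\dots,d_i\}$, joining the cliques of adjacent nodes completely. Then $H_{i+1}$ is a minor of the result, with branch sets of radius one. The branch set of $w$ consists of $(w,0)$ and all $(v,j)$ such that $w$ is the $j$-th out-neighbor of $v$.

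After this replacement, $\nabla_s$ is bounded by a polynomial in $d_i$ and $\nabla_s(H_i)$ that depends only on $s$ [18]. Moreover, $d_{i+1}\le d_i+d_i^2+4\nabla_0(H_{i+1})$. By induction, $d_i$ and each $\nabla_s(H_i)$ are $\mathcal O(|V(H)|^\delta)$ for every $\delta>0$. For bounded expansion they are $\mathcal O(1)$.

*Covers.* Let $O_i(v)$ consist of $v$ and its out-neighbors in $D_i$. We claim that for $w\in N_i(v)$, there is a node
$$z\in N_i(v)\cap O_{2i}(v)\cap O_{2i}(w).$$
For $i=0$, take $z=v$. Suppose $z$ works for $w$ and $i$, and let $w'$ be adjacent to $w$. If $w\in O_0(w')$, then $z\in O_{2i+1}(w')$. Otherwise $z,w'\in O_{2i}(w)$, so $z\in O_{2i+1}(w')$ or $w'\in O_{2i+1}(z)$. In the last case $w'\in O_{2i+2}(v)$, and we replace $z$ by $w'$. This proves the claim.

Any two nodes of $Y=N_r(v)\cap O_{2r}(v)$ are joined by an arc of $D_{2r+1}$. Every tournament has a node that all others reach in at most two steps. So some $u\in Y$ lies in $O_{2r+2}(z)$ for all $z\in Y$. By the claim,
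$$N_r(v)\subseteq W_u,\qquad\text{where }W_u=\{w\mid u\in O_{2r+3}(w)\}.$$
Let $X_u$ be the $2r$-ball of $u$ in $H[W_u]$. Since $u\in N_r(v)$, it contains $N_r(v)$. Thus the sets $X_u$ for $u\in V(H)$ form a canonical $r$-cover of total size at most $(d_{2r+3}+1)|V(H)|$. Each cluster induces a graph of radius at most $2r$.

The arcs of $D_0$ let us extract $H[X]$ in time $\mathcal O((d_0+1)|X|)$. Call a node of $X$ a boundary node if its degree in $H[X]$ is smaller than in $H$. Then $N_r(v)\subseteq X$ exactly if no boundary node is within distance $r-1$ of $v$ in $H[X]$. One breadth-first search finds all such $v$.

*Decomposition.* Start with one root and the trivial flip. A forest node with a singleton bag is a leaf. Any other node $x$ receives a child for each cluster $X$ of $G_x$ and each progressing node $s$ of $G[X]$. This child has bag $X$ and carries the flip that isolates $s$.

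Clusters are connected. So each cluster of $G_x$ is a singleton or avoids the node isolated at $x$, and in both cases $G_x[X]=G[X]$. Below the first level, the splitter numbers of the non-singleton bags therefore decrease along every branch, and the depth is bounded.

Each level multiplies the weight by $\mathcal O(n^\delta)$, and the work exceeds the weight by at most another such factor. For bounded expansion, these factors are constants. We choose $\delta$ small enough and apply Proposition 1. $\square$

## V. LOWER BOUNDS

### A. The Size of Lifts

Consider graphs $G_m$ with nodes $a_i$, $b_j$, and $u_{ije}$, where $i,j\in[m]$ and $e\in[p]$. We call the $a_i$ layer $0$, the $u_{ije}$ layer $e$, and the $b_j$ layer $p+1$. Assume that permuting the indices $i$ and $j$ independently gives automorphisms.

A node-colored bipartite graph $X$ with sides $\{a_i\}$ and $\{b_j\}$ defines a labeling $l_X$ of $G_m$. Every node is labeled with its layer. The nodes $a_i$ and $b_j$ also receive their colors in $X$, and $u_{ije}$ is *marked* if $a_ib_j\in E(X)$. Let $\mathsf C^w$ denote counting logic with $w$ variables.

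**Lemma 4.** *Let $s\ge1$, and let $m$ be sufficiently large in terms of $s$. Suppose that $\Lambda(G_m)$ has fewer than $\binom ms$ nodes, and that $X$ and $X'$, with their sides distinguished, are $\mathsf C^{4s}$-equivalent. Then no number of 1-WL iterations distinguishes $\Lambda(G_m,l_X)$ from $\Lambda(G_m,l_{X'})$.*

*Proof.* The group $A=\mathrm{Alt}(m)\times\mathrm{Alt}(m)$ acts on $\Lambda(G_m)$. For large $m$, every subgroup of $\mathrm{Alt}(m)$ of index less than $\binom ms$ contains the pointwise stabilizer of a set of fewer than $s$ points [27, Theorem 5.2A].

Let $\mathcal T$ be the set of tuples consisting of $s$ distinct nodes $a_i$ followed by $s$ distinct nodes $b_j$. Choose a representative $x$ of each $A$-orbit of the lift. Applying the cited theorem to both factors gives $\bar c_x\in\mathcal T$ whose stabilizer in $A$ fixes $x$. For $x\in V(G_m)$, we choose $\bar c_x$ to contain the indices of $x$.

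For $\bar c\in\mathcal T$, put $x[\bar c]=\pi x$, where $\pi\in A$ maps $\bar c_x$ to $\bar c$. This is a well-defined equivariant map from $\mathcal T$ onto the orbit of $x$, so its fibers have equal size. For $m\ge2s+2$, the group $A$ is transitive on the pairs $(\bar c,\bar d)$ with a given equality pattern. Hence the adjacency of $x[\bar c]$ and $y[\bar d]$ depends only on $x$, $y$, and this pattern.

We claim that in every iteration, the label of $x[\bar c]$ depends only on $x$ and the $\mathsf C^{4s}$-type of $\bar c$ in $X$ or $X'$. Initially this follows from the choice of $\bar c_x$.

To count the neighbors of $x[\bar c]$ with a given label in the orbit of $y$, count the corresponding tuples $\bar d$ and divide by the fiber size. By induction, whether $\bar d$ is counted depends only on the type of $\bar c\bar d$. This tuple has length $4s$, so the type of $\bar c$ determines the number of its extensions of each type. The claim follows.

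Finally, each type occurs equally often in $\mathcal T$ for $X$ and for $X'$. So the label histograms agree on every orbit. $\square$

**Theorem 4.** *Let $\mathcal C$ be closed under subgraphs, or hereditary and edge-stable. Suppose it is not monadically stable. Then there is a $c>0$ such that the following holds for all sufficiently large $k$. Every lift that subsumes iteration $0$ of the $k$-LWL, with any number of 1-WL iterations, has at least $n^{ck}$ nodes on infinitely many graphs of $\mathcal C$.*

*Proof.* For some $p\ge1$, the class contains flips of all $p$-subdivided cliques or of all $p$-webs, with boundedly many colors. For hereditary edge-stable classes this is Fact 3. A class closed under subgraphs fails to be nowhere dense, so it contains the subdivided cliques themselves.

Take a large such graph and split its original nodes into two halves. Color each pair from different halves by the sequence of flip colors along its path, including the endpoints. The bipartite Ramsey theorem gives $m$ nodes in each half for which this sequence is constant. Together with their paths, they induce a graph $G_m\in\mathcal C$ with $n=2m+pm^2$ nodes. Its flip colors depend only on the layer, so it has the automorphisms assumed above.

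By [17], there is an absolute constant $c_0$ with the following property. For every $s$, there are non-isomorphic $\mathsf C^{4s}$-equivalent colored bipartite graphs $Y$ and $Y'$ with at most $c_0s$ nodes and at most $c_0s$ edges. To ensure bipartiteness, take the incidence graphs of a $\mathsf C^{8s}$-equivalent pair.

Pad both sides to size $m$ with isolated nodes of a new color. The resulting graphs $X$ and $X'$ are still equivalent. Only $X$ contains a copy of $Y$ that respects sides and colors, since $Y$ and $Y'$ have equally many nodes and edges.

Let $s=\lfloor k/(c_0(p+1))\rfloor$, so that $k'=|V(Y)|+p|E(Y)|\le k$. The labels reveal the layers. From the labeled isomorphism type of a $k'$-set, we can therefore undo the flip and discard the edges inside layers. We can then decide whether the set consists of a copy of $Y$ with its marked paths. Such a set exists for $l_X$ but not for $l_{X'}$. Extending it to a $k$-set shows that iteration $0$ of the $k$-LWL distinguishes the two labelings.

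By Lemma 4, the lift has at least $\binom ms=\Omega(n^{s/2})$ nodes for all large $m$. $\square$

The proof places no computational restriction on the lift. Its colors may encode arbitrary invariants of the unlabeled graph. Together with Theorem 2, this gives the dichotomy.

**Corollary 1.** *Let $\mathcal C$ be closed under subgraphs, or hereditary and edge-stable. The following are equivalent.*

1. *The class is monadically stable. For a class closed under subgraphs, this means nowhere dense.*
2. *For all $k$, $h$, and $\varepsilon>0$, a lift of size $\mathcal O(n^{1+\varepsilon})$ subsumes $h$ iterations of the $k$-LWL.*
3. *There is a function $g(k)=o(k)$ such that, for every $k$, a lift of size $\mathcal O(n^{g(k)})$ subsumes iteration $0$ of the $k$-LWL.*

### B. Unbounded Iterations and Exact Kernel Values

**Proposition 2.** *There is a class of bounded expansion on which every lift subsuming the tuple-based $k$-dimensional algorithm, run until it stabilizes, has size $n^{\Omega(k)}$.*

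*Proof.* Let $G_m$ be the $m$-subdivision of $K_{m,m}$, so that $n=2m+m^3$. These graphs form a class of bounded expansion, because the subdivision length tends to infinity.

Take $Y$, $X$, and $X'$ as above. The existence of a copy of $Y$ can be expressed in $(G_m,l_X)$ with $|V(Y)|+2$ variables, two of which are reused to walk along marked paths. So the stable algorithm distinguishes the two labelings for some $k=\mathcal O(s)$ [17]. Lemma 4 gives the bound $\Omega(n^{s/3})$. $\square$

**Proposition 3.** *Given two labeled forests, it is W[1]-hard, with parameter $k$, to decide whether their $k$-LWL histograms of iteration $1$ have a non-zero inner product.*

*Proof.* We reduce from the problem of choosing $k\ge2$ sets from a given family so that they partition $[N]$. This contains the W[1]-hard problem Perfect Code [28].

The forest $G$ has one star for each set of the family. Its center is labeled $0$, and its leaves are labeled by the elements of the set. The forest $H$ has $k-1$ isolated nodes labeled $0$ and one such star for $[N]$. To each leaf of this star we attach a new node labeled $*$.

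Let $S'$ be the set of the $k$ nodes of $H$ labeled $0$. Every other $k$-set of $H$ contains a node labeled $*$, or has a local neighbor that does. So only $S'$ can share its label with a $k$-set $S$ of $G$, and then $S$ consists of centers.

For $S$ or $S'$, each adjacent node with label $i$ contributes $k$ local neighbors, whose isomorphism types depend only on $i$ and reveal it. Hence $S$ and $S'$ receive the same label exactly if each $i\in[N]$ occurs once among the leaves attached to $S$. The inner product is the number of solutions. $\square$

## VI. CONCLUSION AND FUTURE WORK

We determined when higher-order Weisfeiler-Lehman refinement can be replaced by color refinement on a small canonical graph, for all classes closed under subgraphs and all hereditary edge-stable classes.

> *For a fixed number of iterations, such a class either admits lifts of almost linear size for every dimension $k$, or requires size $n^{\Omega(k)}$. The first case holds exactly if the class is monadically stable.*

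Hereditary classes that are not edge-stable remain open. Powers of cycles show that canonical covers alone will not settle them. Our constants also grow rapidly with $k$ and $h$, and we have not evaluated the kernels experimentally. Smaller constructions for low dimensions, and the generalization behavior of the resulting kernels, are natural next steps.
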